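\documentclass[aps,pra,nofootinbib,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\uu}{\mathfrak u}
\newcommand{\BB}{\mathcal B}
\newcommand{\Ad}{\operatorname{Ad}}

\begin{document}

\title{On the entropy growth of products of iid discrete random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a power of $\log N$, the Shannon entropy $H$ of a product of $N$ iid invertible complex matrices with an arbitrary finitely supported law. Either $H=O(\log N)$, as for sums, or $H=N^{1-1/(2r)}(\log N)^{O(1)}$, where $r$ is a positive integer or infinity. The rank $r$ is given by an explicit recursion that measures the arithmetic incommensurability of the eigenvalues along nested commutators, and every value occurs. The possible growth exponents are therefore exactly $0,\frac12,\frac34,\frac56,\frac78,\dots$ and $1$. For symmetric laws the exponent depends only on the group generated by the support.
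\end{abstract}
\maketitle

\section{Introduction and background}

Let $X_1,X_2,\dots$ be iid copies of a random matrix $X$ taking finitely many values in $\mathrm{GL}_d(\CC)$, and put $Z_N=X_1\cdots X_N$. We show that the Shannon entropy of $Z_N$ always satisfies
\begin{equation}\label{eq:goal}
H(Z_N)=O(\log N)\qquad\text{or}\qquad H(Z_N)=N^{1-\frac1{2r(X)}}(\log N)^{O(1)},
\end{equation}
with an explicit $r(X)\in\{1,2,\dots,\infty\}$. No symmetry or irreducibility is assumed.

The case $d=1$ contains sums of iid real random variables with finitely many values. For a non-constant lattice variable the entropy of the sum is $\frac12\log N+O(1)$~\cite{Takano,GK}. Castellano and Sekatski~\cite{CS} proved a general lower bound in which the factor $\frac12$ is multiplied by an integer, their incommensurability rank. Equation~\eqref{eq:goal} says that an integer counting incommensurable numbers also governs the growth when the factors do not commute. It now appears in the exponent of $N$.

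For non-commuting factors, $H(Z_N)$ is the entropy function of a random walk on a group~\cite{KV}. On abstract groups its exponent is not quantized: following the examples of Erschler~\cite{Erschler}, every value in $[\frac12,1]$ has been realized~\cite{Brieussel,AV,BZ}. For matrix groups, growth rates are known in particular families, such as wreath products~\cite{Erschler} and polycyclic groups~\cite{Thompson}. The closest general work is by Erschler and Frisch~\cite{EF}. They reduce the question of whether $H(Z_N)=o(N)$ to certain $2\times2$ blocks, which correspond to the weights used below, and study these through their transcendence degree. Below linear growth, the isomorphism types of the blocks do not determine the exponent (App.~\ref{app:ex}). We know of no published example of a complex matrix group with an entropy exponent strictly between $\frac12$ and $1$.

A heuristic shows where such exponents come from. A product of triangular $3\times3$ matrices records three sums
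\[
\sum_i a_ix^{S_i},\qquad \sum_j b_jy^{S_j},\qquad \sum_{i<j}a_ib_jx^{S_i}y^{S_j},
\]
where $S$ is a walk on $\ZZ$. Cut time into windows of $L^2$ steps and reveal the first two sums in each window. This takes about $N/L$ numbers. Only the pairs $i,j$ in a common window remain unknown, and for algebraically independent $x,y$ they take about $L\sqrt N$ numbers. The choice $L=N^{1/4}$ gives $N^{3/4}$. We will iterate this description along commutators and prove that it is optimal.

Throughout, $N$ is large, and constants $c,C>0$ may depend on the law of $X$ and change from line to line. We write $A\la B$ for $A\le(\log N)^CB$. An event has \emph{overwhelming probability} if it fails with probability $O(N^{-k})$ for every $k$. Besides the basic theory of solvable algebraic groups~\cite{Borel}, we use the following known results.

\begin{thm}[\cite{Tits,DG}]\label{th:tits}
If the group generated by the support of $X$ has no solvable subgroup of finite index, then $\max_g\Pr(Z_N=g)$ decays exponentially. In particular $H(Z_N)\ge cN$.
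\end{thm}

\begin{thm}[Skolem--Mahler--Lech~\cite{Lech}]\label{th:sml}
Let $\alpha_i,\beta_i\in\CC^*$ for $1\le i\le k$, with no ratio $\beta_i/\beta_j$, $i\ne j$, a root of unity. Then $\sum_i\alpha_i\beta_i^m$ vanishes for only finitely many integers $m$.
\end{thm}

\begin{thm}[\cite{Borodin,LL}]\label{th:rw}
Let $S$ be a centred random walk with exponential tails whose steps generate $\ZZ^k$.
\begin{enumerate}
\item[(a)] If $k=1$ and $T$ is large, then with probability at least $0.9$ every integer $|m|\le c\sqrt T$ is visited at least $c\sqrt T$ times up to time $T$.
\item[(b)] If $k\le2$, $A$ is fixed and $T$ is large, then from any point $|x|\le A\sqrt T$ the walk hits $0$ within $T$ steps with probability at least $c_A/\log T$.
\item[(c)] The differences of possible steps generate a sublattice of finite index. For $u$ in this sublattice, the total variation distance between $S_T+u$ and $S_T$ is at most $C|u|/\sqrt T$.
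\end{enumerate}
\end{thm}

\section{Incommensurable numbers and a first counting result}

We first need to know when the powers of a number produce new integer combinations. The answer involves both multiplicative and algebraic relations. For a tuple $y$ of nonzero complex numbers, let $\operatorname{rk}(y)$ be the rank of the multiplicative group it generates, and let $\operatorname{td}(y)\le\operatorname{rk}(y)$ be the transcendence degree of $\QQ(y)$.

\begin{defn}
The {\bf dimension} of $y$ is $\delta(y)=\min\{\operatorname{rk}(y),\operatorname{td}(y)+1\}$. The tuple is {\bf arithmetic} if $\operatorname{rk}(y)>\operatorname{td}(y)$. A number $z\in\CC^*$ is {\bf commensurable} with $y$ if $\delta(y,z)=\delta(y)$.
\end{defn}

Appending a number raises each of $\operatorname{rk}$, $\operatorname{td}$ and $\delta$ by at most one, and it cannot raise $\operatorname{td}$ without raising $\operatorname{rk}$. It follows that $z$ is commensurable with $y$ exactly when
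\begin{enumerate}
\item[(i)] a positive power of $z$ is a Laurent monomial in $y$, or
\item[(ii)] $y$ is arithmetic and $z$ is algebraic over $\QQ(y)$.
\end{enumerate}
Both conditions persist when $y$ is enlarged. For example, $\pi+1$ is not commensurable with $(\pi)$, but $2$ is commensurable with $(\pi,\pi+1)$. The next lemma explains the terminology.

\begin{lem}\label{lem:absorb}
If $z$ is commensurable with $y$, there is an integer $C$ with the following property. For each integer $a\ge1$ there is $\kappa\ne0$ such that
\begin{equation}
\kappa z^u=\sum_{l=0}^Cz^lP_{u,l}(y)\qquad\text{for all }0\le u<a,
\end{equation}
where the $P_{u,l}$ are integer Laurent polynomials with exponents at most $Ca$ and coefficients at most $C$ in absolute value.
\end{lem}
\begin{proof}
In case (i), write $z^q=y^v$ and divide $u$ by $q$ with remainder.

In case (ii), take a relation $q_D(y)z^D=\sum_{l<D}q_l(y)z^l$ with integer polynomials $q_l$ and $q_D(y)\ne0$. Using it repeatedly gives
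\[
q_D(y)^az^u=\sum_{l<D}z^lQ_{u,l}(y),\qquad \deg Q_{u,l}=O(a),\qquad \|Q_{u,l}\|\le A^a,
\]
where $A$ is a constant and $\|\cdot\|$ is the sum of the absolute values of the coefficients. It remains to shrink the coefficients.

Since $y$ is arithmetic, a maximal multiplicatively independent subfamily satisfies a nonzero integer polynomial relation $f(y)=0$. By Theorem~\ref{th:sml} there is a prime $p>A\|f\|$ with $f(y^p)\neq0$, powers being taken coordinatewise. We use the congruence familiar from Dobrowolski's work~\cite{Dob}: the polynomial $g(Y)=(f(Y^p)-f(Y)^p)/p$ has integer coefficients. Also $g(y)\ne0$.

For $Q=Q_{u,l}$ we have $g^aQ=(f(Y^p)/p)^aQ+fR$, where $R$ is a rational polynomial of degree $O(a)$. Taking integer parts coefficientwise, set
\[
P_{u,l}=g^aQ-f\lfloor R\rfloor=\big(f(Y^p)/p\big)^aQ+f\,(R-\lfloor R\rfloor).
\]
The first expression shows that $P_{u,l}$ has integer coefficients and that $P_{u,l}(y)=g(y)^aQ(y)$. The second bounds the coefficients by $1+\|f\|$. Take $\kappa=(q_D(y)g(y))^a$.
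\end{proof}

\begin{defn}\label{def:level}
Let $z_1,\dots,z_J\in\CC^*$, with $z_1$ not a root of unity. Let $j^*$ be the largest $i\in\{1,\dots,j-1\}$ such that $z_j$ is commensurable with $(z_i,\dots,z_{j-1})$, and let $j^*=0$ if there is none. The {\bf levels} of the sequence are
\begin{equation}\label{eq:rec}
w_0=0,\qquad w_1=1,\qquad w_j=2w_{j-1}-w_{j^*}\quad(j\ge2).
\end{equation}
\end{defn}

The levels are non-decreasing integers with $w_j\le2^{j-1}$. They do not change when the $z_i$ are replaced by nonzero powers. For integer sides $1=\ell_0\le\ell_1\le\dots\le\ell_J\le N$ and $K\ge1$, define the \emph{boxes}
\begin{equation}
\BB_j(K)=\Big\{\sum_{|m_i|\le K\ell_i}\alpha_m\,z_1^{m_1}\cdots z_j^{m_j}\ :\ \alpha_m\in\ZZ,\ |\alpha_m|\le N^K\Big\}.
\end{equation}
In particular $\BB_0(K)$ is an interval of integers.

\begin{thm}\label{th:box}
There is an integer $C_0\ge2$, depending only on $z_1,\dots,z_J$, such that the following hold for $1\le j\le J$.
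\begin{enumerate}
\item[(a)] Let $a=\ell_{j^*}$ and $\mathcal M=\{ka+l:\ k,l\in\ZZ,\ |k|\le K\ell_j/a+1,\ 0\le l\le C_0\}$. For some $\kappa\neq0$,
\begin{equation}\label{eq:cover}
\kappa\BB_j(K)\subset\sum_{m\in\mathcal M}z_j^m\,\BB_{j-1}(K+C_0).
\end{equation}
\item[(b)] $\log_2|\BB_j(C_0)|\ge\prod_{i=1}^j\ell_i^{\,\delta(z_i,\dots,z_j)-\delta(z_{i+1},\dots,z_j)}$.
\item[(c)] If $\ell_i=L^{w_i}$ for all $i$ and $C_0\le K\la1$, then $L^{2w_j-1}\le\log_2|\BB_j(K)|\la L^{2w_j-1}$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) If $j^*=0$, group the terms by the power of $z_j$. Otherwise write $m_j=ka+u$ with $0\le u<a$, and apply Lemma~\ref{lem:absorb} to $z_j^u$ with $y=(z_{j^*},\dots,z_{j-1})$. Since $a\le\ell_i$ for $i\ge j^*$, the exponent of $z_i$ grows by $O(\ell_i)$. The bound on the coefficients grows by a factor $N^{O(1)}$.

(b) Let $\mathcal I$ be the set of $i\le j$ for which $z_i$ is transcendental over $\QQ(z_{i+1},\dots,z_j)$. Let $h$ be the largest index for which $(z_h,\dots,z_j)$ is arithmetic, with $h=0$ if there is none. The product in (b) equals $\ell_h\prod_{i\in\mathcal I}\ell_i$. If $h\ge1$, take $\kappa$ from Lemma~\ref{lem:absorb} with $z=2$, $y=(z_h,\dots,z_j)$ and $a=\ell_h$. Otherwise take $\kappa=1$. The numbers
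\[
\kappa\,2^u\prod_{i\in\mathcal I}z_i^{m_i},\qquad 0\le u<\ell_h,\quad 0\le m_i<\ell_i,
\]
have distinct subset sums, because the $z_i$ with $i\in\mathcal I$ are algebraically independent. By the lemma, all these sums lie in $\BB_j(C_0)$ if $C_0$ is large enough.

(c) Summation by parts turns the product in (b) into $L^{v_j}$, where
\begin{equation}\label{eq:v}
v_j=\sum_{i=1}^j(w_i-w_{i-1})\,\delta(z_i,\dots,z_j).
\end{equation}
The definition of $j^*$ gives $v_j-v_{j-1}=w_j-w_{j^*}$, and for $j\geq2$ this equals $2(w_j-w_{j-1})$ by \eqref{eq:rec}. Since $v_1=1$, we get $v_j=2w_j-1$, which is the lower bound. For the upper bound, start from $\log|\BB_0|\la1$ and apply (a) repeatedly. Each application multiplies the logarithm of the size by at most $|\mathcal M|\la L^{v_j-v_{j-1}}$.
\end{proof}

\section{The rank of a random matrix and the main result}

Let $\Gamma$ be the group generated by the support of $X$, and suppose that it has a solvable subgroup of finite index. Choose a normal subgroup $\Gamma_0$ of finite index whose Zariski closure $G$ is connected and solvable, and whose eigenvalues generate a torsion-free group. After a change of basis, $G=U\rtimes\mathsf T$, with $U$ unipotent upper triangular and $\mathsf T$ a diagonal torus. The diagonal parts of the elements of $\Gamma_0$ form a free abelian group $\Lambda$ of finite rank, which is Zariski dense in $\mathsf T$. We write $\Lambda$ additively.

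Under conjugation by $\mathsf T$, the Lie algebra of $U$ splits as $\uu=\bigoplus_\chi\uu_\chi$. The characters $\chi$ with $\uu_\chi\ne0$ are the \emph{weights}. They are ratios of diagonal entries, so each group $\chi(\Lambda)\subset\CC^*$ is torsion-free.

The successive returns of the walk to $\Gamma_0$ cut $X_1,X_2,\dots$ into iid \emph{excursions}, whose lengths have exponential tails. A \emph{word} is a finite sequence of possible excursions. The products of possible excursions generate $\Gamma_0$, so the products of words are Zariski dense in $G$. We call a weight $\chi$
\begin{itemize}
\item \emph{centred} if its value on an excursion has mean zero in $\chi(\Lambda)\otimes\mathbb R$;
\item \emph{cyclic} if $\chi(\Lambda)$ is cyclic or trivial;
\item \emph{algebraic} if $\chi(\Lambda)$ consists of algebraic numbers;
\item \emph{tame} if it is centred, and is cyclic or algebraic.
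\end{itemize}
For a tame weight, let $z(\chi)$ be a generator of $\chi(\Lambda)$ if $\chi$ is cyclic, and let $z(\chi)=2$ otherwise.

A \emph{chain} is a sequence of weights $(\chi_1,\dots,\chi_J)$ with $[\cdots[[\uu_{\chi_1},\uu_{\chi_2}],\uu_{\chi_3}]\cdots,\uu_{\chi_J}]\ne0$. Necessarily $J<d$, and the partial products $\psi_j=\chi_1\cdots\chi_j$ are weights. When all weights are tame, delete any leading ones from $z(\psi_1),\dots,z(\psi_J)$. The \emph{level} of the chain is the last level of the remaining sequence, or $0$ if nothing remains.

\begin{defn}\label{def:rank}
If $\Gamma$ has a solvable subgroup of finite index and all weights are tame, the {\bf rank} $r(X)$ is the largest level of a chain, or $0$ if $\uu=0$. In all other cases $r(X)=\infty$.
\end{defn}

This differs from the rank of Ref.~\cite{CS}, which concerns the coefficient of $\log N$ within the class $r(X)=0$.

\begin{thm}\label{th:main}
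Let $X$ take finitely many values in $\mathrm{GL}_d(\CC)$, and let $r=r(X)$. If $r=0$, then $H(Z_N)=O(\log N)$. If $1\le r\le\infty$, then
\begin{equation}
N^{1-\frac1{2r}}\ \la\ H(Z_N)\ \la\ N^{1-\frac1{2r}}.
\end{equation}
\end{thm}

In particular, $r(X)$ does not depend on the choices made above. The proof has three parts: an upper bound, a reduction of the entropy to a counting problem, and a lower bound for that problem.

We will repeatedly neglect sets of the following kind. A set of numbers, depending on $N$, is \emph{small} if it lies in the set of subset sums of a list of $\la1$ complex numbers. A set of matrices is small if its entries form a small set. The logarithm of the size of a small set is $\la1$. Smallness is preserved by fixed polynomials and by sums of $N^{O(1)}$ terms. It is therefore preserved by products of $N^{O(1)}$ unipotent upper triangular matrices. Products of $\la1$ matrices from a fixed finite set also form a small set: their entries are polynomials of degree $\la1$ in finitely many fixed numbers, with integer coefficients of $\la1$ digits.

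\subsection{The upper bound}

\begin{lem}\label{lem:upper}
If $1\le r<\infty$, then $H(Z_N)\la N^{1-1/(2r)}$.
\end{lem}
\begin{proof}
Let $L=\lceil N^{1/(2r)}\rceil$. Write the excursions completed by time $N$ as $u_it_i$, with $u_i\in U$ and $t_i\in\Lambda$, and pad this list with identities to length $L^{2r}$. Put $S_i=t_1+\dots+t_i$. With overwhelming probability,
\begin{itemize}
\item all excursions begun by time $N$ have length at most $\log^2N$;
\item for all weights $\chi$ and all $i<i'$, the element $\chi(S_{i'}-S_i)$ has word length at most $\sqrt{i'-i}\,\log^2N$ in $\chi(\Lambda)$.
\end{itemize}
Since $Z_N$ takes $e^{O(N)}$ values, it is enough to count its values on this event. Record the incomplete last excursion and the $S_i$ with $L^2\mid i$, at a cost $\la L^{2r-2}$. It remains to specify
\[
\prod_i\exp\Big(\sum_\chi\xi_{i,\chi}\Big),\qquad \xi_{i,\chi}=\chi(S_{i-1})\,(\log u_i)_\chi .
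\]
For an interval $I$, let $g_I$ be the part of this product with $i\in I$.

\emph{Admissible terms.} For $0\le w\le r$, partition the indices into consecutive intervals of length $L^{2w}$, called $w$-windows. A \emph{term} is a bracket $[\cdots[\xi_{i_1,\chi_1},\xi_{i_2,\chi_2}]\cdots,\xi_{i_J,\chi_J}]$ whose weights form a chain. Its level is that of the chain, except that in this proof level $0$ is counted as level $1$. The term is \emph{admissible} if, for each $j<J$, the indices $i_1,\dots,i_{j+1}$ lie in one $w_j$-window, where $w_j$ is the level of $(\chi_1,\dots,\chi_j)$.

By a combination we mean a rational linear combination with bounded denominators and with numerators $N^{O(1)}$. Let $\mathfrak L(I)$ be the set of combinations of terms with indices in $I$. Let $\mathfrak A_w(I)$ be the set of those that use only admissible terms of level at least $w$. The implicit constants may increase at each of the boundedly many stages below. If $I$ is a $w$-window, then
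\begin{equation}\label{eq:ideal}
[\mathfrak A_{w'}(I),\mathfrak L(I)]\subset\mathfrak A_{w'}(I)\qquad\text{for }w'\ge w.
\end{equation}
Indeed, the Jacobi identity reduces this to bracketing with one $\xi_{i,\chi}$, $i\in I$, at a time. Such a bracket is zero or admissible, and its level does not decrease.

\emph{Collecting terms.} We construct, for each $w$-window $I$, a factorization
\[
g_I=\rho_I\exp\zeta_I,\qquad\log\rho_I\in\mathfrak L(I),\qquad\zeta_I\in\mathfrak A_{w+1}(I).
\]
For $w=0$ take $\rho_I=1$. For $w\ge1$, let $I_1,I_2,\dots$ be the $(w-1)$-windows in $I$. Move the factors $\rho_{I_k}$ to the left and multiply the others by the Baker--Campbell--Hausdorff formula, which stops before order $d$. By \eqref{eq:ideal},
\[
g_I=\Big(\prod_k\rho_{I_k}\Big)\exp(\theta_I+\zeta),
\]
where $\theta_I$ is a combination of admissible terms of level exactly $w$, and $\zeta\in\mathfrak A_{w+1}(I)$. Put $\rho_I=(\prod_k\rho_{I_k})\exp\theta_I$. Every bracket in $\zeta_I=\log(e^{-\theta_I}e^{\theta_I+\zeta})$ contains $\zeta$, so $\zeta_I\in\mathfrak A_{w+1}(I)$.

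No term has level above $r$. Hence the whole product is determined by the $\theta_I$.

\emph{The cost of $\theta_I$.} Let $S_I$ be the recorded position at the start of $I$, and fix a chain of level $w$. Each admissible term with this chain is a matrix from a small set, multiplied by
\[
\prod_j\chi_j(S_{i_j-1})=\psi_J(S_I)\prod_j\psi_j(x_j),
\]
where $x_j=S_{i_j-1}-S_{i_{j+1}-1}$ for $j<J$, and $x_J=S_{i_J-1}-S_I$. By admissibility, $\psi_j(x_j)$ has word length at most some fixed $\ell\la L^{w_j}$.

If $\psi_j$ is cyclic, this number is a power of $z(\psi_j)$ with exponent at most $\ell$. Otherwise it lies in a fixed number field. For a fixed integer $q$, the coordinates of $q^\ell\psi_j(x_j)$ in an integral basis are then integers with $O(\ell)$ binary digits. They are thus polynomials of degree $O(\ell)$ in $z(\psi_j)=2$, with coefficients $0,\pm1$.

Consequently, given $S_I$, each entry of $\theta_I$ lies in a sum of $\la1$ fixed dilates of boxes with sides $L^{w_j}$ and $K\la1$. By Theorem~\ref{th:box}(c), recording $\theta_I$ costs $\la L^{2w-1}$. There are $L^{2r-2w}$ windows at level $w$, so the total cost is $\la L^{2r-1}$.
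\end{proof}

\subsection{From entropy to counting}

The next lemma says that a polynomial of bounded degree cannot have small entropy on random inputs while taking many values on special ones. The first half of its proof is the local correction argument of Amireddy, Behera, Paraashar, Srinivasan and Sudan~\cite{ABPSS}, reproduced in the form we need.

\begin{lem}\label{lem:poly}
Let $P:\CC^n\to\CC^{d\times d}$ be a polynomial of degree at most $d$, with $n=O(N)$. Let $x$ have iid $\mathrm{Binomial}(d,\frac12)$ coordinates, and let $\mathcal K\subset\CC$ be small. Then, uniformly in $P$,
\[
\log|P(\mathcal K^n)|\la H(P(x))+1 .
\]
\end{lem}
\begin{proof}
Let $m=\lceil3\log_2N\rceil$. For bits $\beta_{j,l}$ with $0\le j<m$ and $1\le l\le6d$, put
\[
s_j=\sum_l\beta_{j,l}-3d,\qquad \Sigma_j=\sum_{i\ge j}2^{i-j}s_i=s_j+2\Sigma_{j+1}.
\]
Call $\beta$ balanced if $|\Sigma_0|\le d$.

We claim that a polynomial $F(\beta)$ of degree at most $d$ that vanishes at the balanced points vanishes on the whole cube. Suppose that it vanishes whenever $|\Sigma_j|\le d$. Fix all bits outside row $j$, with $|\Sigma_{j+1}|\le d$. As a function of row $j$, the polynomial then vanishes on $2d+1$ consecutive Hamming weights. Its alternating sum over any $(d+1)$-dimensional subcube is zero, so it vanishes on the adjacent weights too, and hence on all weights. Thus $F$ vanishes whenever $|\Sigma_{j+1}|\le d$. Since $\Sigma_m=0$, the claim follows by induction.

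By linear algebra there are $M\le(6dm+1)^d$ balanced points $\beta^k$ and numbers $\lambda_k$ such that $F(0)=\sum_k\lambda_kF(\beta^k)$ for every $F$ of degree at most $d$.

Write $P(x)$ as a polynomial $Q$ of $dn$ fair bits, and let $h=H(P(x))+1$. Let $\mathcal S$ be the set of its values that have probability at least $e^{-2Mh}$. Then $|\mathcal S|\le e^{2Mh}$, and $\mathcal S$ has probability at least $1-1/(2M)$ by Markov's inequality.

Fix any $y\in\{0,1\}^{dn}$. Give each coordinate an independent random label $(j,l)$, with probability proportional to $2^j$. Let $y^\beta$ be obtained from $y$ by flipping the coordinates whose label has $\beta_{j,l}=1$. For balanced $\beta$, the flips are independent with probability $\frac12+O(2^{-m})$, so the law of $y^\beta$ is within $O(N^{-2})$ of uniform. With positive probability, all $Q(y^{\beta^k})$ therefore lie in $\mathcal S$. Since $\beta\mapsto Q(y^\beta)$ has degree at most $d$, we obtain $Q(y)\in\sum_k\lambda_k\mathcal S$. Hence
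\[
\log|P(\{0,\dots,d\}^n)|\le2M^2h.
\]

Finally, each point of $\mathcal K^n$ has the form $\sum_{j\le R}\gamma_jy^j$, with fixed numbers $\gamma_j$, vectors $y^j\in\{0,1\}^n$ and $R\la1$. The polynomial $t\mapsto P(\sum_jt_jy^j)$ is determined by its values at the non-negative integer points with $\sum_jt_j\le d$. There are at most $(R+1)^d$ such points, and the values there lie in $P(\{0,\dots,d\}^n)$.
\end{proof}

We now use this to replace the random unipotent parts of the walk by freely chosen ones.

\begin{lem}\label{lem:count}
Suppose that all weights are centred. There are an integer $b\ge1$ and $\varepsilon>0$ with the following property. Let $S_i$ be the diagonal part of the product of the first $bi$ excursions, and let $n=\lfloor\varepsilon N\rfloor$. For every non-empty small $\mathcal K\subset\uu$, the random set
\[
\mathcal V=\Big\{\prod_{i=1}^n\exp\big(\Ad(S_i)\xi_i\big):\ \xi_i\in\mathcal K\Big\}
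\]
satisfies $\EE\log|\mathcal V|\la H(Z_N)+1$.
\end{lem}
\begin{proof}
\emph{Finding free parameters.} Call a word neutral if its diagonal part lies in the common kernel $\mathsf T_0$ of the weights. The semigroup generated by the support of a centred lattice law is a group, so every word can be prolonged to a neutral one.

To a neutral word associate its product, its number of excursions and its number of factors $X_i$. These triples form a subsemigroup $\Omega$ of the nilpotent group $U\times\mathsf T_0\times\ZZ^2$. A nilpotent group contains no free semigroup on two generators, so any two elements of $\Omega$ have a common right multiple. It follows that any finite subset of the group $\langle\Omega\rangle$ can be moved into $\Omega$ by right multiplication with one element of $\Omega$.

Let $G'=[G,G]\subset U$ and $\Delta=\{h\in G':(h,0,0)\in\langle\Omega\rangle\}$. Given words $x,y$, choose $v$ so that $xyv$ is neutral. Comparing it with $yxv$ shows that $xyx^{-1}y^{-1}\in\Delta$. Thus $\Delta$ is Zariski dense in $G'$, and the same holds for the terms of their lower central series. Lifting bases of the successive quotients gives $h_1,\dots,h_q\in\Delta$ such that
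\[
h(a)=\exp(a_1\log h_1)\cdots\exp(a_q\log h_q)
\]
is a polynomial bijection $\CC^q\to G'$ with polynomial inverse.

By the preceding paragraph, there are $\sigma\in\Gamma_0$ and $b$ such that each matrix $h(a)\sigma$, $a\in\{0,\dots,d\}^q$, is the product of a word of $b$ excursions, and all these words have the same number of factors.

\emph{Conditioning.} Group the excursions into blocks of $b$, with products $g_1,g_2,\dots$. The law of a block is a mixture in which, with a fixed positive probability, the block is \emph{active}: it is the word for $h(a)\sigma$, where $a$ has iid $\mathrm{Binomial}(d,\frac12)$ coordinates. Condition on everything except the parameters $a$ of the active blocks among the first $n$. This determines $S$ and the lengths of all blocks.

For small $\varepsilon$, the following hold with overwhelming probability. The first $n$ blocks end before time $N$, each has at most $\log^2N$ factors, and any $\lceil\log^2N\rceil$ consecutive ones contain an active block. The complementary event is negligible, since always $\log|\mathcal V|\la N$.

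On this event $Z_N$ determines $g_1\cdots g_n$, which is a polynomial $P$ in the parameters. Its degree is less than $d$, because each parameter comes with a strictly upper triangular factor. Conditioning does not increase entropy on average. By Lemma~\ref{lem:poly}, it is therefore enough to recover each element of $\mathcal V$ from a value of $P$ at parameters in a small set, together with one matrix in a small set.

\emph{Recovering $\mathcal V$.} Write $g_j=t_j\exp\eta_j$, using $\sigma$ in place of $g_j$ when block $j$ is active. Given $\xi_1,\dots,\xi_n\in\mathcal K$, put
\[
V_i=\prod_{j\le i}t_j\exp\xi_j,\qquad \omega_i=\exp\sum_{j\le i}(\eta_j-\xi_j).
\]
The corresponding element of $\mathcal V$ is the unipotent factor of $V_n$. Since $G/G'$ is abelian, $V_i\omega_i\equiv g_1\cdots g_i$ modulo $G'$.

Let $i$ be active, and let $i'$ be the previous active index, or $0$ if there is none. Then
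\[
(g_{i'+1}\cdots g_{i-1})^{-1}\,\omega_{i'}^{-1}\,(V_{i'}^{-1}V_i)\,\omega_i\ \in\ G'\sigma .
\]
All four factors lie in small sets, so this matrix equals $h(a)\sigma$ with $a$ in a small set. With these parameters the product $P$ telescopes to $V_i\,\omega_i\,g_{i+1}\cdots g_n$, where $i$ is the last active index. This differs from $V_n$ by a right factor in a small set.
\end{proof}

\subsection{The lower bound}

Suppose that all weights are centred, and let $S$ and $n$ be as in Lemma~\ref{lem:count}. Fix a chain, and choose $e_j\in\uu_{\chi_j}$ such that $E_1=e_1$ and $E_j=[E_{j-1},e_j]$ are all nonzero. Fix also a large constant $K_1$. For a time interval $I$, define
\[
R_1(I)=\Big\{\sum_{i\in I}\alpha_i\chi_1(S_i):\ \alpha_i\in\ZZ,\ |\alpha_i|\le N^{K_1}\Big\}.
\]
For $j\ge2$, let $R_j(I)$ be the set of sums
\begin{equation}\label{eq:R}
\sum_p\chi_j(S_{t_p})f_p,\qquad f_p\in R_{j-1}(I_p)\cap R_{j-1}(I'_p),
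\end{equation}
where $I_1<t_1<I'_1<I_2<t_2<I'_2<\cdots$ are any disjoint intervals and times in $I$. These sets are symmetric. Translating the path by $x$ multiplies $R_j$ by $\psi_j(x)$.

\begin{lem}\label{lem:R}
$\EE\log|R_J([1,n])|\la H(Z_N)+1$.
\end{lem}
\begin{proof}
Let $\epsilon_1,\dots,\epsilon_J$ be commuting variables. Unfold the definition of $f\in R_j(I)$, using $f_p$ on $I_p$ and $-f_p$ on $I_p'$. This assigns to each $i\in I$ an element $\xi_i$, equal either to $\epsilon_1\alpha_ie_1$ (possibly zero) or to $\epsilon_ke_k$ with $2\le k\le j$. We claim that, modulo $\epsilon_1^2,\dots,\epsilon_J^2$,
\[
\prod_{i\in I}\exp\big(\Ad(S_i)\xi_i\big)=(1+\epsilon_1\cdots\epsilon_j\,fE_j)\,\Pi,
\]
where $\Pi$ is the same product at $\epsilon_1=0$. The two factors on the right commute, since $\Pi\equiv1$ modulo $\epsilon_2,\dots,\epsilon_j$.

The claim is clear for $j=1$. For the induction step, use $(1+A)(1+B)(1-A)=(1+[A,B])(1+B)$ with $A=\epsilon_1\cdots\epsilon_{j-1}f_pE_{j-1}$ and $B=\epsilon_j\chi_j(S_{t_p})e_j$.

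Hence, for $f\in R_J([1,n])$, the matrix $fE_J$ is a coefficient of a polynomial in $\epsilon$ of degree less than $d$. This polynomial is determined by its values on $\{0,\dots,d\}^J$. These values lie in $\mathcal V$ if $\mathcal K$ consists of the multiples $\alpha e_k$ with $\alpha\in\ZZ$ and $|\alpha|\le dN^{K_1}$. Now apply Lemma~\ref{lem:count}.
\end{proof}

\begin{lem}\label{lem:fill}
Suppose that the chain has level $w$, that $\psi_1\ne1$, and that all $\psi_j$ are cyclic. Then $\EE\log|R_J([1,n])|\ga N^{1-1/(2w)}$.
\end{lem}
\begin{proof}
Let $z_j$ generate the same group as the possible values of $\psi_j(S_1)$. It is a nonzero power of $z(\psi_j)$, so the levels are unchanged. Take $N^{1/(4w)}\le L\le N^{1/(2w)}$, $\ell_j=L^{w_j}$ and $K_j=(J-j+1)C_0$. We show by induction that there are deterministic $\kappa_j\ne0$ and $\ell_j^2\le T_j\la\ell_j^2$ with
\begin{equation}\label{eq:fill}
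\Pr\big(\kappa_j\BB_j(K_j)\subset R_j([1,T_j])\big)\ge\tfrac34,
\end{equation}
where the implicit constants do not depend on $L$. Choosing $L\ga N^{1/(2w)}$ so that $T_J\le n$, and applying Theorem~\ref{th:box}(c), then proves the lemma.

For $j=1$, \eqref{eq:fill} follows from Theorem~\ref{th:rw}(a). For $j\geq2$, put $T=T_{j-1}$ and $\BB=\kappa_{j-1}\BB_{j-1}(K_{j-1})$.

\emph{Attempts.} An attempt started at time $t_0$ occupies the next $3T+1$ steps. It succeeds if, for some $t\in(t_0+T,t_0+2T+1]$,
\begin{itemize}
\item the pair $(\psi_{j-1},\psi_j)$ takes the same value at $S_t$ as at $S_{t_0}$;
\item both $R_{j-1}((t_0,t_0+T])$ and $R_{j-1}((t,t+T])$ contain $\psi_{j-1}(S_{t_0})\BB$.
\end{itemize}
A successful attempt can contribute any element of $\psi_j(S_{t_0})\BB$ to the sum \eqref{eq:R}.

Given the past, an attempt succeeds with probability at least $c/\log N$. Indeed, the pair $(\psi_{j-1},\psi_j)$ performs a centred walk on a lattice of rank at most two. With probability at least $\frac12$, the first inclusion holds and this walk has moved by $O(\sqrt T)$ after $T+1$ steps. By Theorem~\ref{th:rw}(b), it then returns in time with probability at least $c/\log N$. From its first return, the second inclusion holds with probability at least $\frac34$.

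If $\psi_j=1$, then $\BB_j(K_j)\subset\BB_{j-1}(K_{j-1})$ and one success is enough. In this case $\lceil\log^3N\rceil$ consecutive attempts give \eqref{eq:fill}.

\emph{Scheduling the attempts.} Otherwise write $\psi_j(S_t)=z_j^{s_t}$. Let $a$ and $\mathcal M$ be as in Theorem~\ref{th:box}(a) with $K=K_j$. By \eqref{eq:cover}, it suffices to have disjoint successful attempts starting from each point of $\mathcal M$. Start an attempt whenever none is running and $s_t$ is a point of $\mathcal M$ that has not yet had a success.

With overwhelming probability, the following hold up to time $N^2$. No point of $\mathcal M$ receives more than $\log^3N$ attempts. In any $3T+2$ consecutive times, $s$ moves by $\la\sqrt T$ and visits each point $\la\sqrt T$ times. The last bound follows from the Markov property, since the expected number of visits is $O(\sqrt T)$ from any starting point.

Suppose that $m\in\mathcal M$ has no success. Every visit to $m$ then occurs at the start of, or during, an attempt started from a point of $\mathcal M$ within distance $\la\ell_{j-1}$ of $m$. There are $\la\ell_{j-1}/a$ such points. The number of visits to $m$ is therefore
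\[
\la\frac{\ell_{j-1}^2}{a}=L^{2w_{j-1}-w_{j^*}}=\ell_j .
\]
Take $T'=\lceil\ell_j^2(\log N)^{C}\rceil$ with $C$ large. By Theorem~\ref{th:rw}(a), with probability at least $0.9$ every point of $\mathcal M$ is visited more often than this by time $T'$. Hence \eqref{eq:fill} holds with $T_j=T'+3T+1$.
\end{proof}

For weights that are not cyclic, the walk may be transient, and a different argument is needed.

\begin{lem}\label{lem:plate}
Let $k\in\{1,2\}$, and suppose that $\chi_1(\Lambda)$ contains a tuple $(y_1,\dots,y_k)$ of dimension $k$. Then $\EE\log|R_1([1,n])|\ga N^{k/2}$.
\end{lem}
\begin{proof}
For finite $F\subset\chi_1(\Lambda)$, let $\phi(F)$ be the entropy of the sum of a uniformly random subset of $F$. This function is monotone and submodular~\cite{KV,Madiman}, and it is invariant under translation in the group $\chi_1(\Lambda)$. We now write this group additively and abbreviate $\chi_1(S_t)$ to $S_t$. Put $\phi(A|F)=\phi(A\cup F)-\phi(F)$, which lies in $[0,|A|\log2]$. It is enough to bound $\EE\,\phi(\{S_1,\dots,S_n\})$ from below.

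After passing to powers, we may assume that the $y_i$ lie in the sublattice of Theorem~\ref{th:rw}(c). Let $Q_s=\{\sum_im_iy_i:0\le m_i<s\}$. A maximal subset of $Q_s$ with distinct subset sums spans every element of $Q_s$, as a complex number, with coefficients $0,\pm1$. Theorem~\ref{th:box}(b), with equal sides proportional to $s$, therefore gives
\begin{equation}\label{eq:plate}
\phi(Q_s)\ge c\,s^k/\log N\qquad(s\le N).
\end{equation}

Let $s_*$ be a power of two of order $\sqrt n/\log^3n$, and put $\lambda=s_*^k/n$. For dyadic $s\le s_*$, mark the times in $[1,n]$ by an independent Poisson process of intensity $\lambda s^{-k}$. Let $\Phi_s$ be the expected value of $\phi$ on the union of the sets $S_t+Q_s$ over marked $t$. Then $\Phi_1\le\EE\,\phi(\{S_1,\dots,S_n\})$, while $\Phi_{s_*}\ge c\,s_*^k/\log N$ by \eqref{eq:plate}.

To compare $\Phi_s$ with $\Phi_{2s}$, place the sets $S_t+Q_s$ with intensity $(1-\theta)\lambda s^{-k}$ and the sets $S_t+Q_{2s}$ with intensity $\theta\lambda(2s)^{-k}$. Let $F$ be their union. The set $Q_{2s}$ is a union of $2^k$ translates $u+Q_s$ with $|u|=O(s)$. By submodularity,
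\begin{align*}
\frac{d}{d\theta}\EE\,\phi(F)&=\lambda s^{-k}\sum_{t=1}^n\EE\big[2^{-k}\phi(S_t+Q_{2s}|F)-\phi(S_t+Q_s|F)\big]\\
&\le\lambda s^{-k}\sum_{t=1}^n\max_u\EE\big[\phi(S_t+u+Q_s|F)-\phi(S_t+Q_s|F)\big].
\end{align*}
Let $D_t$ be the distance from $t$ to the set consisting of $0$ and the marked times. Given the marks, apply Theorem~\ref{th:rw}(c) to the increments on either side of $t$. It shows that the laws of $(F,S_t+u)$ and $(F,S_t)$ differ by at most $C\min(1,s/\sqrt{D_t})$ in total variation. The mean of this bound is at most
\[
Cs\big(\sqrt{\lambda s^{-k}}+t^{-1/2}\big)\le Cs_*/\sqrt t .
\]
Thus $\Phi_{2s}-\Phi_s\le C\lambda s_*\sqrt n\le Cs_*^k/\log^3n$. Summing over the $O(\log n)$ scales gives $\Phi_1\ge c\,s_*^k/\log N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $r=0$, all weights are trivial and $G$ is nilpotent. Then $\Gamma$ has polynomial growth, so $H(Z_N)=O(\log N)$.

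For $1\le r<\infty$, the upper bound is Lemma~\ref{lem:upper}. If $r=1$, there is a non-trivial weight, and the lower bound follows from Lemmas~\ref{lem:R} and~\ref{lem:plate} with $J=k=1$. If $2\le r<\infty$, Lemma~\ref{lem:chain} in App.~\ref{app:prop} provides a chain of level $r$ to which Lemmas~\ref{lem:R} and~\ref{lem:fill} apply.

For $r=\infty$, the upper bound $H(Z_N)\le NH(X)$ is immediate. If $\Gamma$ has no solvable subgroup of finite index, the lower bound is Theorem~\ref{th:tits}. If some weight is not centred, it is Lemma~\ref{lem:drift} in App.~\ref{app:prop}. Otherwise all weights are centred, and one of them is neither cyclic nor algebraic. Its image contains a transcendental number and a second number multiplicatively independent of it. This pair has dimension two, so Lemmas~\ref{lem:R} and~\ref{lem:plate} apply with $J=1$ and $k=2$.
\end{proof}

\begin{cor}
For finitely supported laws on $\mathrm{GL}_d(\CC)$, $d\ge2$, the following hold.
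\begin{enumerate}
\item The limit of $\log(1+H(Z_N))/\log N$ exists. As $d$ and the law vary, its values are exactly $0$, $1$ and $1-\frac1{2r}$ for $r=1,2,\dots$.
\item For symmetric laws, this exponent depends only on the group $\Gamma$.
\item The exponent is either $1$ or at most $1-2^{1-d}$, and this bound is attained.
\item If all matrix entries are algebraic, the exponent is $0$, $\frac12$ or $1$.
\end{enumerate}
\end{cor}
\begin{proof}
Points 1 and 3 follow from Theorem~\ref{th:main}, the bound $w_J\le2^{d-2}$, and the examples in App.~\ref{app:ex}. For a symmetric law, reversing an excursion and inverting its factors preserves its distribution. All weights are then centred, and the rest of Definition~\ref{def:rank} involves only $\Gamma$. This gives point 2. Point 4 holds because every nonzero algebraic number is commensurable with any algebraic number of infinite multiplicative order, so no level exceeds $1$.
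\end{proof}

\section{Conclusion}

For a finitely supported law on invertible complex matrices, the entropy of the product is determined up to logarithmic factors by a single rank. The same holds over any field of characteristic zero, since the entries generate a subfield that embeds in $\CC$.

The proof does not identify the power of $\log N$. When $r=\infty$ it therefore does not separate linear growth from growth such as $N/\log N$, which is the question studied in Ref.~\cite{EF}. When $r=0$ it does not compute the coefficient of $\log N$. Determining the exact order of $H(Z_N)$ for $2\le r<\infty$ is a natural next problem.

\appendix

\section{Examples}\label{app:ex}

In the first two examples, rows and columns are numbered $0,\dots,d-1$, the $e_{k,l}$ are matrix units, and $D$ is a positive diagonal matrix. The law of $X$ is uniform on $D^{\pm1}$ and the matrices $1\pm e_{k-1,k}$. Then $U$ is the full unipotent triangular group, $\Lambda$ is generated by $D$, and all weights are centred and cyclic. The chain given by $e_{0,1},e_{1,2},\dots$ has $z_j=D_j/D_0$.

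\subsection{The field of the entries does not determine the rank}

Let $D=\operatorname{diag}(1,\alpha,\beta)$. The chains of length two give the sequences $(\alpha,\beta)$ and $(\beta/\alpha,\beta)$. For $(\alpha,\beta)=(\pi,\pi^2)$ the rank is $1$ and the exponent is $\frac12$. For $(\alpha,\beta)=(\pi,\pi+1)$ the rank is $2$ and the exponent is $\frac34$. In both cases the entries generate $\QQ(\pi)$, and every $2\times2$ block acts on the affine line as a copy of $\ZZ\wr\ZZ$.

\subsection{Every rank occurs}

Let $d=r+1$ and $D_k=2^k\pi^{k^2}$, so that $z_j=(2\pi^j)^j$. Consecutive terms are transcendental and multiplicatively independent, and any two of them form an arithmetic pair. Hence $j^*=j-2$ for $j\ge2$, and $w_j=j$.

For an arbitrary chain, all dimensions are at most $2$. Equation~\eqref{eq:v} then gives $2w_j-1\le w_j+w_{j-1}$, that is, $w_j\le w_{j-1}+1$. Chains have length at most $r$, so the rank is exactly $r$.

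If instead the $D_k$ are algebraically independent, then $j^*=0$ for all $j$, and the rank is $2^{d-2}$. Rank $0$ occurs for commuting matrices, and rank $\infty$ for generators of a non-abelian free group.

\subsection{Invertibility is necessary}

Fix $0<p<\frac12$. Let $X$ equal $A_i=\left(\begin{smallmatrix}2&i\\0&1\end{smallmatrix}\right)$ with probability $p$ for $i=0,1$, and $B=\left(\begin{smallmatrix}1&\pi\\1&\pi\end{smallmatrix}\right)$ otherwise. For a binary string $v$, let $A_v$ be the corresponding product. Then $BA_vB=(\pi+m(v))B$, where the positive integer $m(v)$ determines $v$. The numbers $\pi+m$ are multiplicatively independent. Given its first and last strings, the product therefore records exactly how often each string occurs between consecutive factors $B$. In the language of Ref.~\cite{CS}, this is a sum of infinite incommensurability rank.

A given string of length $k$ occurs at most $Np^k$ times on average. Put $\gamma=\log2/\log(1/p)$. Bounding each count by the entropy of a geometric variable with that mean, and summing, gives $H(Z_N)=O(N^\gamma)$. Conversely, choose $k$ with $Np^k$ of order one. With high probability there are of order $2^k$ gaps of length $k$, filled independently and uniformly. Their unordered list has entropy of order $2^k$, which is of order $N^\gamma$. Thus every exponent in $(0,1)$ occurs once singular matrices are allowed.

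\section{Some properties of weights and chains}\label{app:prop}

\begin{lem}\label{lem:chain}
If $2\le r<\infty$, there is a chain of level $r$ with $\psi_1\ne1$ and all $\psi_j$ cyclic.
\end{lem}
\begin{proof}
Let $\mathfrak a$ be the subalgebra generated by the $\uu_\chi$ with $\chi$ not algebraic. It is an ideal of $\uu$, because the product of an algebraic and a non-algebraic character is not algebraic. Its centralizer $\mathfrak c$ in $\uu$ is then also an ideal.

Let $\psi$ be a non-cyclic weight and $\chi$ a non-algebraic weight. By tameness, $\psi$ is algebraic and $\chi$ is cyclic. The characters $\psi\chi^{\pm1}$ have kernel $\ker\psi\cap\ker\chi$ on $\Lambda$, so they are neither cyclic nor algebraic. They are therefore not weights. In particular $\uu_\psi\subset\mathfrak c$.

Take a chain of level $r$, with vectors $e_j$ and brackets $E_j\ne0$. By starting it at the first $E_j$ of non-trivial weight, we may assume that $\psi_1\ne1$. The level does not increase at step $j$ if $\psi_j=1$, or if $\psi_j$ and the preceding non-trivial $\psi_i$ are both algebraic. Since $r\ge2$, there is a last index $h$ with $\psi_h$ not algebraic. If a non-trivial $\psi_{h'}$ with $h'>h$ exists, cut the chain after the first one. The level is still $r$.

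Suppose that $\psi_j$ is not cyclic for some $j<h$. Then $E_k\in\mathfrak c$ for all $k\ge j$, so no later $e_k$ lies in $\mathfrak a$. This makes $\psi_h$ algebraic, a contradiction.

Suppose that $\psi_{h'}$ is not cyclic. Since $\psi_{h'}\psi_h^{-1}$ is not a weight, we must have $\psi_{h'-1}=1$ and $\chi_{h'}=\psi_{h'}$. Then $e_{h'}\in\mathfrak c$ commutes with $E_{h'-1}\in\mathfrak a$, again a contradiction.
\end{proof}

\begin{lem}\label{lem:drift}
If some weight is not centred, then $H(Z_N)\ge cN$.
\end{lem}
\begin{proof}
Every weight is a product of weights of $\uu/[\uu,\uu]$, so one of the latter, say $\chi$, is not centred. It gives a homomorphism of $G$ onto the affine group, in which $g$ acts by $x\mapsto\chi(g)x+\beta(g)$. By density, there are two words $v,v'$ whose images do not commute.

Form blocks with as many excursions as $vv'$, and call a block active if it is $vv'$ or $v'v$. Condition as in Lemma~\ref{lem:count}, leaving only these orders unknown. With overwhelming probability, $Z_N$ then determines $\sum_{i}\epsilon_i\chi(S_{i-1})$, where $i\le n$ runs over the active blocks and the $\epsilon_i$ are fair bits.

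Put $A=\chi(\Lambda)$. The maps $\log|\cdot|$, as $|\cdot|$ runs over the absolute values of $\QQ(A)$, span $\operatorname{Hom}(A,\mathbb R)$. Indeed, every transcendental element has a nonzero value under some discrete valuation trivial on $\QQ$. These valuations therefore span the forms that vanish on $A\cap\overline\QQ$. On $A\cap\overline\QQ$ the assertion follows from Dirichlet's $S$-unit theorem, and absolute values of a number field extend to $\QQ(A)$.

Hence, for some absolute value, the real random walk $\log|\chi(S_{i-1})|$, observed at the active blocks, has nonzero drift. By renewal theory, with high probability it takes at least $cN$ values that are pairwise at distance at least $1$. The corresponding numbers $\chi(S_{i-1})$ have distinct subset sums. Conditioning on the remaining bits gives $H(Z_N)\ge cN$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Takano} S. Takano, Yokohama Math. J. \textbf{35}, 143 (1987).
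\bibitem{GK} L. Gavalakis and I. Kontoyiannis, \emph{Entropy and the discrete central limit theorem}, Stochastic Process. Appl. \textbf{170}, 104294 (2024).
\bibitem{CS} R. Castellano and P. Sekatski, \emph{On the entropy growth of sums of iid discrete random variables}, arXiv:2508.05348.
\bibitem{KV} V. A. Kaimanovich and A. M. Vershik, \emph{Random walks on discrete groups: boundary and entropy}, Ann. Probab. \textbf{11}, 457 (1983).
\bibitem{Erschler} A. Erschler, \emph{On drift and entropy growth for random walks on groups}, Ann. Probab. \textbf{31}, 1193 (2003).
\bibitem{Brieussel} J. Brieussel, \emph{Behaviors of entropy on finitely generated groups}, Ann. Probab. \textbf{41}, 4116 (2013).
\bibitem{AV} G. Amir and B. Vir\'ag, \emph{Speed exponents of random walks on groups}, Int. Math. Res. Not. \textbf{2017}, 2567 (2017).
\bibitem{BZ} J. Brieussel and T. Zheng, \emph{Speed of random walks, isoperimetry and compression of finitely generated groups}, Ann. of Math. \textbf{193}, 1 (2021).
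\bibitem{Thompson} R. Thompson, \emph{The rate of escape of random walks on polycyclic and metabelian groups}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{49}, 270 (2013).
\bibitem{EF} A. Erschler and J. Frisch, \emph{Poisson boundary of group extensions}, arXiv:2206.11111.
\bibitem{Borel} A. Borel, \emph{Linear Algebraic Groups}, 2nd ed. (Springer, 1991).
\bibitem{Tits} J. Tits, \emph{Free subgroups in linear groups}, J. Algebra \textbf{20}, 250 (1972).
\bibitem{DG} Y. Derriennic and Y. Guivarc'h, \emph{Th\'eor\`eme de renouvellement pour les groupes non moyennables}, C. R. Acad. Sci. Paris S\'er. A \textbf{277}, 613 (1973).
\bibitem{Lech} C. Lech, \emph{A note on recurring series}, Ark. Mat. \textbf{2}, 417 (1953).
\bibitem{Borodin} A. N. Borodin, \emph{On the asymptotic behavior of local times of recurrent random walks with finite variance}, Theory Probab. Appl. \textbf{26}, 758 (1982).
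\bibitem{LL} G. F. Lawler and V. Limic, \emph{Random Walk: A Modern Introduction} (Cambridge University Press, 2010).
\bibitem{Dob} E. Dobrowolski, \emph{On a question of Lehmer and the number of irreducible factors of a polynomial}, Acta Arith. \textbf{34}, 391 (1979).
\bibitem{ABPSS} P. Amireddy, A. R. Behera, M. Paraashar, S. Srinivasan, and M. Sudan, \emph{Low degree local correction over the Boolean cube}, arXiv:2411.07374.
\bibitem{Madiman} M. Madiman, \emph{On the entropy of sums}, in Proc. IEEE Information Theory Workshop (2008), p. 303.
\end{thebibliography}

\end{document}
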